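# Relating Data Compression and Learnability by a Single Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Littlestone and Warmuth that a sample compression scheme is a learning algorithm. If $m$ random examples are compressed to $k$ of them, then the accuracy of the reconstructed hypothesis, raised to the power $-(m-k)$, has expectation at most $\binom mk$. The proof takes a few lines. Markov's inequality turns this into the original probability bound at full strength, and one term of the binomial theorem then gives an explicit sample size.

The argument is much shorter than that of [LW86]. Compared with the standard treatment [FW95], it yields a stronger inequality and a simpler derivation of a smaller sample size. For the probability bound alone, it is about as long as the standard proof, and we fall short of a strictly simpler one.

## 1 INTRODUCTION

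Many learning algorithms produce a hypothesis that is determined by a few of their examples. The smallest axis-parallel rectangle containing the positive examples, for instance, is determined by at most four of them. Littlestone and Warmuth [LW86] showed that this property alone forces a consistent hypothesis to predict well.

We use their model. A *concept* is a measurable map $\xi:X\to\{0,1\}$, and $C$ is a class of concepts. The learner sees points $\bar x=(x_1,\dots,x_m)$, drawn independently from an arbitrary distribution $P$ and labeled by some $\xi\in C$. The labeled sequence is written $L_\xi(\bar x)$. A *compression scheme with kernel size $k$* is a pair of maps $\kappa,\rho$ with the following properties, for all $\xi\in C$, $m\ge k$ and $\bar x\in X^m$:

(C1) The *kernel* $\kappa(L_\xi(\bar x))$ is a $k$-term subsequence of $L_\xi(\bar x)$.

(C2) The *hypothesis* $\rho(\kappa(L_\xi(\bar x)),\cdot):X\to\{0,1\}$ agrees with $\xi$ at every $x_i$.

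The map $\rho$ is assumed jointly measurable. The *error* $\mathrm{err}(\bar x)$ is the $P$-measure of the set where the hypothesis differs from $\xi$. The main theorem of [LW86], their Theorem 2.1, says that the error exceeds $\epsilon$ with probability less than $\binom mk(1-\epsilon)^{m-k}$.

The simplest earlier treatment we know is that of Floyd and Warmuth [FW95], whose method remains in use (see, e.g., [B25]). It has three steps:

(S1) Fix $k$ positions and condition on the points there. If the resulting hypothesis has error above $\epsilon$, bound the probability that it agrees with the other points.

(S2) Take a union bound over the positions.

(S3) Estimate the binomial coefficients, and solve an inequality in $m$ and $\ln m$ to obtain a sample size.

We keep the idea, due to [LW86], of testing each possible kernel on the rest of the sample. Instead of sorting kernels into good and bad, we weight each one by the reciprocal of its chance of passing the test. This gives one inequality, free of $\epsilon$, in place of (S1) and (S2). Step (S3) shrinks to one line.

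Both devices have precedents. Moment methods for compression appear in [GLLMR15, Section 7.3] and [BZG25]. The latter is the closest work: our weight is the limit of the Catoni-type weights used there, and its authors observe that their bound recovers the consistent case in that limit. Our use of the binomial theorem is the trick behind the usual proof of $\sum_{j\le k}\binom mj\le(em/k)^k$. A similar calculation is applied to binomial tails in [ATLR15]. Our contribution is the direct arrangement of these ideas. The proofs use no result from these papers.

**Notation** Fix $\xi$ and $P$. For $\bar u\in X^k$, let

$$A(\bar u)=\{y\in X:\rho(L_\xi(\bar u),y)=\xi(y)\},\qquad a(\bar u)=P(A(\bar u)).$$

Thus $a(\bar u)$ is the accuracy of the hypothesis encoded by $\bar u$. For $T\subseteq\{1,\dots,m\}$, the subsequence of $\bar x$ in positions $T$ is $\bar x_T$. We use the conventions $1/0=\infty$, $0\cdot\infty=0$ and $0^0=1$. Since $\kappa$ need not be measurable, probabilities and expectations involving $\mathrm{err}$ are outer ones. For measurable $\kappa$ they are the ordinary ones.

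## 2 THE BASIC BOUND

In this section we prove the main theorem and derive the sample size. Inequality (2) below is the statement of [LW86].

**Theorem 2.1** Every compression scheme with kernel size $k$ satisfies, for all $m\ge k$ and $0<\epsilon<1$,

$$\mathbb E\big[(1-\mathrm{err})^{-(m-k)}\big]\le\binom mk, \tag{1}$$

$$P^m(\mathrm{err}>\epsilon)<\binom mk(1-\epsilon)^{m-k}. \tag{2}$$

**Proof:** Put $n=m-k$. For each set $T$ of $k$ positions, let

$$Z_T=\begin{cases}a(\bar x_T)^{-n}&\text{if }x_i\in A(\bar x_T)\text{ for all }i\notin T,\\ 0&\text{otherwise.}\end{cases}$$

Given $\bar x_T$, the first case has probability $a(\bar x_T)^n$, so $\mathbb E Z_T\le1$. Hence $Z=\sum_TZ_T$ has expectation at most $\binom mk$. By (C1) and (C2), one of its terms equals $(1-\mathrm{err})^{-n}$, which proves (1). For $n\ge1$, the event $\mathrm{err}>\epsilon$ therefore implies $Z>(1-\epsilon)^{-n}$, and Markov's inequality gives (2).

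For $n=0$ the right side of (2) is $1$, so only strictness needs proof. If it failed, almost every $k$-tuple would encode a hypothesis of error above $\epsilon$. The error would then exceed $\epsilon$ almost surely at every sample size. This contradicts (2) for large $m$, where the right side tends to $0$. □

**Remark:** Joint measurability of $\rho$ makes $\{(\bar u,y):y\in A(\bar u)\}$ measurable. By Tonelli's theorem, $a$ and $Z_T$ are measurable, and we may integrate over the points outside $T$ first. That inner integral is $1$ if $a(\bar x_T)>0$ or $n=0$, and is $0$ otherwise. The definition of $Z$ does not involve $\kappa$, so $Z$ is a measurable majorant whatever $\kappa$ does.

We used Markov's inequality in its strict form: if $Z\ge0$, $\mathbb EZ\le M$ and $0<M,t<\infty$, then $\Pr(Z>t)<M/t$. This is clear when the probability is zero. Otherwise $t\Pr(Z>t)<\mathbb E[Z;\,Z>t]\le M$.

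We next make the sample size explicit. For $k\ge1$, Theorem 2.2 of [LW86] requires

$$m\ge\max\Big(\frac2\epsilon\ln\frac1\delta,\ \frac{4k}\epsilon\ln\frac{4k}\epsilon+2k\Big).$$

Condition (4) below asks for less. Condition (3) is the sample size of [FW95] with its additive term $k/(1-\beta)$ removed.

**Theorem 2.2** Let $\epsilon,\delta,\beta\in(0,1)$. A compression scheme with kernel size $k$ has error at most $\epsilon$ with probability at least $1-\delta$ whenever

$$m\ge\frac1{(1-\beta)\epsilon}\Big(\ln\frac1\delta+k\ln\frac1{\beta\epsilon}\Big). \tag{3}$$

In particular, this holds whenever

$$m\ge\max\Big(\frac2\epsilon\ln\frac1\delta,\ \frac{4k}\epsilon\ln\frac4\epsilon\Big). \tag{4}$$

**Proof:** Since $\ln(1/\beta)\ge1-\beta$, condition (3) gives $m>k$, so Theorem 2.1 applies. One term of a binomial expansion is at most the whole:

$$\binom mk(\beta\epsilon)^k(1-\epsilon)^{m-k}\le(\beta\epsilon+1-\epsilon)^m\le e^{-(1-\beta)\epsilon m}\le\delta(\beta\epsilon)^k. \tag{5}$$

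The last step is (3). Now divide by $(\beta\epsilon)^k$ and use (2). Under (4) we have $\ln\frac1\delta+k\ln\frac4\epsilon\le\frac{\epsilon m}2+\frac{\epsilon m}4$, which is (3) with $\beta=\frac14$. □

## 3 SIDE INFORMATION AND MISSED POINTS

The extensions in [LW86] change only the index set of the sum defining $Z$. Suppose that $\kappa$ also passes $\rho$ an element of a finite set $Q$, and that the hypothesis may be wrong at up to $l$ positions of the sample. As in [LW86], we leave those positions out of the test.

**Theorem 3.1** For such a scheme, with $m>k+l$ and $0<\epsilon<1$,

$$P^m(\mathrm{err}>\epsilon)<|Q|\binom{k+l}k\binom m{k+l}(1-\epsilon)^{m-k-l}.$$

**Proof:** Put $n=m-k-l$. Consider the triples $(q,T,D)$ in which $q\in Q$ and $T,D$ are disjoint sets of $k$ and $l$ positions. There are $|Q|\binom{k+l}k\binom m{k+l}$ of them. For each triple, let $a$ be the accuracy of the hypothesis reconstructed from $q$ and $L_\xi(\bar x_T)$. Give the triple weight $a^{-n}$ if this hypothesis is correct at all $n$ positions outside $T\cup D$, and weight $0$ otherwise.

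As before, each weight has expectation at most $1$. Take the $q$ and $T$ chosen by $\kappa$, and any $D$ containing the mistakes outside $T$. This triple has weight $(1-\mathrm{err})^{-n}$. Markov's inequality, applied to the total weight, finishes the proof. □

This proof concerns one concept and one sample size, so $k$, $l$ and $Q$ may depend on both. For $l=0$, inequality (5) shows that Theorem 2.2 holds with $\ln(|Q|/\delta)$ in place of $\ln(1/\delta)$.

The schemes of [FW95] allow kernels of any size up to $k$. For $m>k$, applying the argument of Theorem 2.1 to each size bounds the failure probability by

$$\sum_{j\le k}\binom mj(1-\epsilon)^{m-j}\le(\beta\epsilon)^{-k}\sum_{j\le m}\binom mj(\beta\epsilon)^j(1-\epsilon)^{m-j}=(\beta\epsilon)^{-k}(\beta\epsilon+1-\epsilon)^m.$$

Thus Theorem 2.2 holds unchanged for these schemes.

## 4 DISCUSSION AND OPEN PROBLEMS

Inequality (1) is stronger than (2), since an attempt to recover it by integrating (2) leads to the divergent integral $\int^\infty dt/t$. It also gives the expected error directly. For measurable $\kappa$ and $m>k$, Jensen's inequality and $e^t\le(1-t)^{-1}$ on $[0,1]$ yield

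$$\mathbb E[\mathrm{err}]\le\frac1{m-k}\ln\binom mk.$$

The proof of (1) consists of a count of kernels and an exchange of integrals. Two examples show the role of each. In both, $P$ is uniform on $[0,1]$ and $C$ contains only the constant concept $1$.

The count cannot be improved. For $k\ge1$, keep the $k$ largest points, and predict $1$ exactly on the kernel and to the left of its smallest point. The accuracy is then the $k$-th largest of $m$ uniform points, which has density $k\binom mk t^{m-k}(1-t)^{k-1}$. The left side of (1) is therefore

$$k\binom mk\int_0^1(1-t)^{k-1}\,dt=\binom mk.$$

The joint measurability that permits the exchange cannot be weakened to measurability of each hypothesis, as a known construction shows (see [BD15]). Assuming the continuum hypothesis, well-order $[0,1]$ so that every point has countably many predecessors. Keep the sample point that comes last in this order, and predict $1$ exactly on that point and its predecessors. Conditions (C1) and (C2) hold with $k=1$ and every hypothesis is Borel, yet the error is always $1$.

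These examples suggest why our proof shares both ingredients with the standard one, but they do not show that either proof is as simple as possible. We leave open whether (2) has a proof that avoids enumerating the possible kernels.
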